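# Structure Discovery under Correlated Inputs: Sharp Rank Bounds at Second-Order Stationary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Why training produces low-rank weights is a basic question about feature learning in neural networks (NNs). Tsikouras et al. (2025) consider standard Gaussian inputs and a teacher that depends on $r$ directions. They prove that any weight decay $\lambda>0$ places the first layer in the teacher subspace at every second-order stationary point (SOSP). This conclusion fails for correlated inputs, and we determine what replaces it.

For Gaussian inputs whose covariance has condition number $\kappa$, the first layer at every SOSP is within relative distance $\varepsilon$ of one fixed subspace of dimension at most $r\lceil \pi^{-2}\log(16\kappa)\log(4/\varepsilon)\rceil$. For $L$-smooth objectives, $\kappa$ can be replaced by $1+L/(2\lambda)$, so singular covariances are allowed. Our bound (a) contains the earlier theorem with the same constants, (b) is attained exactly when stated in terms of Zolotarev numbers, (c) holds at local minima of ReLU networks without smoothing, and (d) covers Gaussian mixtures with a shared covariance. For non-Gaussian inputs with independent components, we prove a dimension-free rank bound whose one extra term is optimal up to a constant.

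## 1 Introduction

The weights of a trained NN often have a much lower effective rank than the architecture permits. Teacher models let us study this precisely: the label depends on a few linear features of the input, and we ask how many directions the first layer of the student retains.

Mousavi-Hosseini et al. (2023a) showed that strong weight decay drives the first layer $W$ of a two-layer student into the teacher subspace. Tsikouras et al. (2025) extended this to smooth students of any depth and to arbitrarily weak weight decay, by training the biases and studying $\rho$-approximate SOSPs. For a $K$-Hessian Lipschitz objective and $2\lambda>\sqrt{K\rho}$, their main theorem bounds the part of $W$ orthogonal to the teacher subspace:

$$\|W_\perp\|_F\le \frac{\rho}{2\lambda-\sqrt{K\rho}}. \tag{1}$$

Both papers assume $x\sim\mathcal N(0,I_d)$, and the second leaves other input distributions as an open problem. We therefore ask:

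> *How much low-rank structure survives when the inputs are correlated or non-Gaussian?*

**Why the teacher subspace is not enough.** Take $x\sim\mathcal N(0,\mathrm{diag}(1,s))$ and $y=x_1+x_2$. The only minimizer of $\mathbb E(w^\top x+b-y)^2+\lambda\|w\|^2$ has

$$w=\Big(\frac1{1+\lambda},\ \frac s{s+\lambda}\Big),$$

which is parallel to the teacher only when $s=1$. In a wider network, different neurons are shrunk by different amounts, and $W$ can have full rank even for a single-index teacher (Theorem 4.4). Whitening does not reduce the problem to (1). The substitution $V=W\Sigma^{1/2}$ turns the penalty into $\lambda\,\mathrm{tr}(V\Sigma^{-1}V^\top)$, which couples relevant and irrelevant directions.

**Discussion on second-order stationarity.** First-order conditions cannot give a rank bound. For $x\sim\mathcal N(0,I_d)$, the point $(W,b)=(I_d,0)$ is stationary for $2\lambda\sqrt e\,\sum_i\mathbb E\cos(w_i^\top x+b_i)+\lambda\|W\|_F^2$, although there is no teacher at all. We read the first-order condition as a Sylvester equation for $W$ with a low-rank right-hand side. The second-order condition in the biases separates the spectra of its two coefficient matrices. Solutions of such equations have rapidly decaying singular values (Penzl, 2000; Beckermann and Townsend, 2017).

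**Summary of our contributions.** Our results follow from one structural lemma.

**Informal version of Lemma 3.1.** For Gaussian inputs with any covariance, the rows of $W$ at an SOSP are, after a rotation, ridge regression solutions for linear functions of the teacher features. All such vectors lie near one subspace of dimension $rm$, with relative error exponentially small in $m$.

**Structure discovery in NNs.** We extend (1) to every covariance matrix (Theorem 4.1), and show that perturbed gradient descent (PGD) finds this structure in polynomial time (Theorem 4.2). At local minima no smoothness is needed (Theorem 4.3). The dimension bound does not grow with the input dimension, width or depth. For example, at condition number $10^6$, eleven directions per teacher feature give relative error below one percent. The decay rate is exactly optimal (Theorem 4.4).

**Our results for other distributions.** The same bounds hold for Gaussian mixtures with a shared covariance (Corollary 5.1). For linear images of independent variables with bounded third moments, $W$ differs from the Gaussian form by a matrix of bounded nuclear norm (Theorem 5.2). This correction is necessary, and independence cannot be weakened to zero correlation (Proposition 5.3).

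## 2 Notation and preliminaries

**Notation.** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Vector norms are Euclidean and logarithms are natural.

**Inputs and objective.** Let $\xi\in\mathbb R^{d'}$ have independent coordinates of mean zero and variance one. It is Gaussian except in Section 5.2. Let $\zeta$ be an independent latent variable, such as label noise or a mixture index. The input is

$$x=\mu(\zeta)+M\xi\in\mathbb R^d,\qquad \Sigma=MM^\top,\qquad \kappa^{-1}I\preceq\Sigma\preceq I,\qquad \kappa\in[1,\infty].$$

The bound $\Sigma\preceq I$ is a choice of units. The vector $\mu(\zeta)$ has finite moments of all orders and lies in a subspace $\mathcal M$.

Given a teacher matrix $U$ with row space $\mathcal U$ and a weight decay $\lambda>0$, we study

$$f(W,b)=\mathbb E\,G(Wx+b,\,Ux,\,\zeta)+\lambda\|W\|_F^2,\qquad W\in\mathbb R^{k\times d},\ b\in\mathbb R^k. \tag{2}$$

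The *signal subspace* is $\mathcal S=\Sigma\,\mathcal U+\mathcal M$, and $r$ is an upper bound on its dimension.

**Definition 2.1.** A point is a $(\rho,\gamma)$-SOSP if $\|\nabla f\|\le\rho$ and $\nabla^2f\succeq-\gamma I$ there. For a $K$-Hessian Lipschitz function, a $\rho$-SOSP is the case $\gamma=\sqrt{K\rho}$.

**Assumption 2.2.** The function $G(z,q,\zeta)$ is measurable and $C^2$ in $z$, and $\mathbb E|G(0,Ux,\zeta)|<\infty$. For some $n_0$ and some $\Gamma$ with $\mathbb E\,\Gamma(Ux,\zeta)^2<\infty$,

$$\|\nabla_zG\|+\|\nabla_z^2G\|_2\le\Gamma(q,\zeta)(1+\|z\|)^{n_0}.$$

No regularity in $q$ is required.

**Definition 2.3 (Ridge matrices).** Put $\Sigma_t=(1-t)\Sigma+tI$. A *ridge matrix over $[t_-,t_+]$* has the form

$$\sum_{i=1}^k o_i\,(\Sigma_{t_i}^{-1}v_i)^\top,$$

where $(o_i)$ is an orthonormal basis of $\mathbb R^k$, $v_i\in\mathcal S$ and $t_i\in[t_-,t_+]$.

For centered inputs and $0<t<1$, the vector $\Sigma_t^{-1}\Sigma u$ is proportional to the ridge regression of $u^\top x$ on $x$ with penalty $t/(1-t)$.

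**Zolotarev numbers.** For $\chi>1$, let $\alpha>1$ solve $(1+\alpha)^2/(4\alpha)=\chi$. Define $Z_m(\chi)$ as the infimum of $\sup_{[1,\alpha]}|R|\,/\inf_{[-\alpha,-1]}|R|$ over rational functions $R$ of degree at most $m$. Set $Z_m(1)=0$ for $m\ge1$. We use Zolotarev's classical solution of this problem (Akhiezer, 1990, §§50–51; Wachspress, 2013; Beckermann and Townsend, 2017, §3).

**Fact 2.4.** Let $\chi>1$ and $m\ge1$. There are distinct $p_1,\dots,p_m\in(1,\alpha)$ and points $a_0<\dots<a_m$ in $[1,\alpha]$ such that $\Phi(a)=\prod_{l}\frac{p_l-a}{p_l+a}$ satisfies

$$|\Phi|\le\sqrt{Z_m(\chi)}\ \text{ on }[1,\alpha],\qquad \Phi(a_i)=(-1)^i\sqrt{Z_m(\chi)}.$$

Moreover,

$$e^{-\pi^2m/\log\chi}\ \le\ Z_m(\chi)\ \le\ \min\Big\{4e^{-\pi^2m/\log(16\chi)},\ \Big(\tfrac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^m\Big\}. \tag{3}$$

The exponential bounds follow from (3.1) and Corollary 3.2 of Beckermann and Townsend (2017). The Grötzsch function appearing there lies between $\log\alpha$ and $\log 4\alpha$, and $\chi\le\alpha\le4\chi$. The last bound comes from $R(a)=\big(\frac{a-\sqrt\alpha}{a+\sqrt\alpha}\big)^m$.

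## 3 Main Contribution: Key Structure Lemma

Fix $0\le\gamma<2\lambda$ and $L\in[0,\infty]$, with at least one of $\kappa$ and $L$ finite. Define

$$\Delta=2\lambda-\gamma,\qquad t_-=\frac{2\lambda}{2\lambda+L},\qquad t_+=\frac{2\lambda}{\Delta},\qquad \chi=\frac{1+(\kappa-1)t_+}{1+(\kappa-1)t_-}, \tag{4}$$

where $\chi=t_+/t_-$ if $\kappa=\infty$. Then $\Sigma_t\succ0$ for $t\in[t_-,t_+]$, and

$$1\le\chi\le\frac{\min\{2\lambda\kappa,\ 2\lambda+L\}}{\Delta}.$$

**Lemma 3.1 (Key Structure Lemma).** Let $\xi$ be Gaussian, let $m\ge1$, and put $Z=Z_m(\chi)$. There is a subspace $\mathcal V_m\subseteq\mathbb R^d$ of dimension at most $rm$, depending only on $(\Sigma,\mathcal S,\kappa,t_-,t_+,m)$, with the following property. For every $G$ satisfying Assumption 2.2 and every $(\rho,\gamma)$-SOSP of (2) at which $\nabla_b^2f\preceq LI$:

1. $W=W^\circ+E$, where $W^\circ$ is a ridge matrix over $[t_-,t_+]$ and $\|E\|_F\le\rho/\Delta$.
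2. If $P_m$ is the orthogonal projector onto $\mathcal V_m$, then in both the operator and the Frobenius norm,

$$\|W(I-P_m)\|\ \le\ Z\,\|W\|+(1+Z)\frac{\rho}{2\lambda-\gamma}. \tag{5}$$

**Proof sketch:** Let $H=\nabla_b^2f$. Stein's lemma gives $\nabla_Wf=HW\Sigma+2\lambda W-B$, where the rows of $B$ lie in $\mathcal S$. Since $H\succeq-\gamma I$, the map $X\mapsto HX\Sigma+2\lambda X$ has all eigenvalues at least $\Delta$. Inverting it gives the first claim. For the second, we interpolate $t\mapsto\Sigma_t^{-1}$ at $m$ nodes $\tau_l$ obtained from Fact 2.4, and take $\mathcal V_m=\sum_l\Sigma_{\tau_l}^{-1}\mathcal S$. Appendix B gives the details. ∎

**Remark 3.2.** If $\Sigma=I$ and $\mu=0$, take $\kappa=1$ and $\mathcal M=\{0\}$. Then $Z=0$ and $\mathcal V_m=\mathcal U$, so (5) with $\gamma=\sqrt{K\rho}$ is exactly (1), which is Theorem 4.1 of Tsikouras et al. (2025). Their derandomization lemma is the case $U=0$. By (3), the new term vanishes continuously as $\kappa\to1$.

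**Remark 3.3.** At exact SOSPs, the choice $L=\infty$ gives $\chi=\kappa$. One subspace then serves all networks, losses, link functions and values of $\lambda$. The choice $\kappa=\infty$ gives $\chi=1+L/(2\lambda)$, with no condition on the small eigenvalues of $\Sigma$.

## 4 Structure discovery in neural networks

Let $x\sim\mathcal N(0,\Sigma)$ and $y=h(Ux,\zeta)$, where $U$ has $r$ rows and the link $h$ is measurable. The student is $g_\theta(Wx+b)$, where $g_\theta$ has any size and depth. Its regularized risk is

$$R(W,b,\theta)=\mathbb E\,\ell\big(y,g_\theta(Wx+b)\big)+\lambda\|W\|_F^2.$$

For fixed $\theta$ this is (2) with $G_\theta(z,q,\zeta)=\ell(h(q,\zeta),g_\theta(z))$. Assumption 2.2 holds, for instance, when $\ell$ and $g_\theta$ are $C^2$ with Lipschitz gradients and $\mathbb Ey^2<\infty$.

### 4.1 Low rank at SOSPs for every covariance

**Theorem 4.1.** Suppose that $R$ is $K$-Hessian Lipschitz, that $\nabla_b^2R\preceq LI$, and that each $G_\theta$ satisfies Assumption 2.2. Let $\lambda>\sqrt{K\rho}/2$, and define $\chi$ by (4) with $\gamma=\sqrt{K\rho}$. For $\varepsilon\in(0,1)$ there is one subspace of dimension at most

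$$r\left\lceil\frac{\log(16\chi)\,\log(4/\varepsilon)}{\pi^2}\right\rceil \tag{6}$$

whose orthogonal projector $P$ satisfies, at all $\rho$-SOSPs of $R$,

$$\|W(I-P)\|_F\le\varepsilon\|W\|_F+\frac{(1+\varepsilon)\rho}{2\lambda-\sqrt{K\rho}}.$$

**Proof.** Freezing $\theta$ selects a subvector of the gradient and a principal submatrix of the Hessian. Hence $(W,b)$ is a $(\rho,\sqrt{K\rho})$-SOSP of (2). Apply Lemma 3.1 with $m$ equal to the ceiling in (6), for which (3) gives $Z\le\varepsilon$. ∎

Such points can be reached efficiently.

**Theorem 4.2.** Suppose that $R$ is $L$-smooth and $K$-Hessian Lipschitz in its $D$ trained parameters, and that each $G_\theta$ satisfies Assumption 2.2. Let $0<\lambda\le L$, $\varepsilon\in(0,1)$ and $\rho=\min\{\lambda^2/K,\lambda\varepsilon/2\}$. Start PGD at a point with $R-\inf R\le R_0$. With probability at least $1-\delta$, it stops within

$$O\Big(\frac{LR_0}{\rho^2}\log^4\frac{DLR_0}{\rho^2\delta}\Big)$$

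iterations at a point with $\|W(I-P)\|_F\le\varepsilon(1+\|W\|_F)$. Here $P$ is a fixed projector whose rank is at most (6), with $\chi\le\min\{2\kappa,\,2+L/\lambda\}$.

**Proof.** Theorem 3 of Jin et al. (2017) states that, for $\rho\le L^2/K$, PGD returns a $\rho$-SOSP with this probability and iteration count. Our choice of $\rho$ gives $2\lambda-\sqrt{K\rho}\ge\lambda$, and Theorem 4.1 finishes the proof. ∎

### 4.2 The case of ReLU

With $L=\infty$ and $\rho=\gamma=0$, bound (5) contains no smoothness constant. At local minima, smoothness can be dropped from the hypotheses as well.

**Theorem 4.3.** In (2), let $\xi$ be Gaussian and $\kappa<\infty$. Let $G$ be measurable, with $\mathbb E|G(0,Ux,\zeta)|<\infty$ and

$$|G(z,q,\zeta)-G(0,q,\zeta)|\le\Gamma(q,\zeta)(1+\|z\|)^{n_0},\qquad \mathbb E\,\Gamma(Ux,\zeta)^2<\infty.$$

For every $\lambda>0$, the matrix $W$ at any local minimum of $f$ is a ridge matrix over $[0,1]$. With $\mathcal V_m$ formed for $[t_-,t_+]=[0,1]$, it satisfies

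$$\|W(I-P_m)\|\le Z_m(\kappa)\,\|W\|$$

for all $m\ge1$, in both the operator and the Frobenius norm.

**Proof.** See Appendix C.1. ∎

This covers ReLU networks of any depth with the squared, hinge or logistic loss and square-integrable labels.

### 4.3 Networks that attain the bound

**Theorem 4.4.** Let $1<\kappa<\infty$ and $m\ge0$.

1. For all $r\ge1$, $0<L<\infty$ and $0\le\gamma<2\lambda$, there is a centered Gaussian instance of (2), with $\dim\mathcal S=r$ and quadratic $G$, that has a $(0,\gamma)$-SOSP with $\nabla_b^2f\preceq LI$ and

$$\sigma_1(W)=1,\qquad \sigma_{rm+1}(W)=\dots=\sigma_{r(m+1)}(W)=Z_m(\chi).$$

2. Let $\delta>0$ and let $\lambda>0$ be sufficiently small. There are a covariance $\kappa^{-1}I\preceq\Sigma\preceq I$, a linear teacher $y=u^\top x$, and a two-layer sine network with fixed output weights whose regularized squared-loss risk has a strict local minimum with

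$$\sigma_{m+1}(W)/\sigma_1(W)\ge Z_m(\kappa)-\delta.$$

**Proof.** See Appendices C.2 and C.3. ∎

By the Eckart–Young theorem, the coefficient of $\|W\|_2$ in (5) cannot be lowered, even if the subspace is chosen after seeing $W$.

Define the $\varepsilon$-rank of $W$ as the number of singular values above $\varepsilon\sigma_1(W)$. For the parameters in part 1 and $\varepsilon\in(0,1)$, the worst-case $\varepsilon$-rank at a $(0,\gamma)$-SOSP is therefore exactly $r\cdot\min\{m:Z_m(\chi)\le\varepsilon\}$. By (3), this number lies between $r\pi^{-2}\log\chi\,\log(1/\varepsilon)$ and (6).

## 5 Other Applications

### 5.1 Gaussian mixtures

**Corollary 5.1.** Let $x$ be a mixture of $c$ Gaussians with arbitrary weights and means and with common covariance $\Sigma$. Let the label depend on the component, on independent noise, and on $r_0$ linear features of $x$. Then Theorems 4.1–4.3 hold with $r=r_0+c$.

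**Proof.** Include the component index in $\zeta$, and let $\mathcal M$ be the span of the means. Then $\dim\mathcal S\le r_0+c$, and the proofs apply unchanged. ∎

No separation between the components is needed.

### 5.2 Inputs with independent components

We now let $\xi$ be non-Gaussian. This includes the Boolean hypercube, product measures with different marginals, and their linear images.

**Theorem 5.2.** Suppose $\mathbb E|\xi_j|^3\le\beta$ for all $j$. Suppose that the Hessian of $G$ in $(z,q)$ is bounded and $K_0$-Lipschitz in operator norm, uniformly in $\zeta$, and that $G(0,0,\zeta)$ and $\nabla G(0,0,\zeta)$ are square-integrable. With the notation of Section 3, every $(\rho,\gamma)$-SOSP with $\nabla_b^2f\preceq LI$ has $W=W^\circ+N+E$, where $W^\circ$ is a ridge matrix over $[t_-,t_+]$ and

$$\|E\|_F\le\frac\rho\Delta,\qquad \|N\|_*\le\nu:=\frac{3\beta K_0\,(\|W\|_F^2+\|U\|_F^2)}{2\Delta}.$$

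Consequently, for all $m,n\ge1$ and $Z=Z_m(\chi)$, some matrix $W'$ of rank at most $rm+n$ satisfies

$$\|W-W'\|_F\le Z\|W\|_F+(1+Z)\Big(\frac\rho\Delta+\frac{\nu}{2\sqrt n}\Big). \tag{7}$$

**Proof.** See Appendix D.1. ∎

If $G\ge0$ and $f(W,b)\le f_0$, then $\|W\|_F^2\le f_0/\lambda$. Given the constants in the theorem, the rank needed for any fixed accuracy is then independent of $d$ and $k$.

**Proposition 5.3.** Let $U=0$, $\mu=0$ and $\lambda>0$.

1. For every $n$, there is an instance with $x$ uniform on $\{\pm1\}^{2n}$ and a strict local minimum whose Frobenius distance from the matrices of rank $n$ is at least $1/12$ of the right side of (7).
2. For every $d$, there is a bounded, rotation-invariant input with covariance $I_d$, and a smooth $G$ with $K_0=O(\lambda)$ uniformly in $d$, for which $(I_d/\sqrt{2d},\,0)$ is a local minimum. Hence (7) fails for inputs that are only uncorrelated.

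**Proof.** See Appendix D.2. ∎

## 6 Conclusion

With correlated inputs, the first layer can leave the teacher subspace, but second-order stationarity still forces it to have low numerical rank. For Gaussian inputs we determined the worst-case rank exactly. It is logarithmic in both the condition number and the inverse accuracy. A dimension-free bound persists for independent components, at a rate that is necessarily polynomial.

As in Tsikouras et al. (2025), our results concern the population risk with trained, unpenalized biases. They limit the directions the student uses, and do not show that it learns the teacher. Theorem 5.2 needs a smooth link, and its $n$ extra directions may depend on the solution. Sharp finite-sample versions remain open.

## Appendix A. Related work

**Feature learning in NNs.** For $\Sigma=I$, the gradient identity (8) below goes back to Mousavi-Hosseini et al. (2023a). The idea of controlling its matrix $H$ through the Hessian in the biases is due to Tsikouras et al. (2025), following Tsikouras et al. (2024). We use both.

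Tsikouras et al. (2026) prove alignment without weight decay for two-layer ReLU students, a linear teacher and standard Gaussian inputs. Mousavi-Hosseini et al. (2023b) analyze specific gradient dynamics for single-index teachers under a spiked covariance. Galanti et al. (2022) and Chen et al. (2024) derive low rank from convergence assumptions on minibatch SGD. Our bounds apply to every SOSP of the population risk.

**Sylvester equations.** Beckermann and Townsend (2017, Theorem 2.1) bound the singular values of solutions of Sylvester equations by Zolotarev numbers. Appendix B.2 adapts that argument, using the skeleton approximation of the Cauchy kernel (Oseledets, 2007). Moussa (2019) proves that this approximation is optimal in pointwise relative error. Our extremal matrix in Appendix C.2 combines equioscillation with the optimal diagonal scaling of Bauer (1963).

Our contribution is to show that SOSPs produce such equations with separated spectra, and that networks realize the extremal solutions.

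**Non-Gaussian inputs.** Goldstein and Wei (2019) use errors in Stein's identity to study single-index estimation. Appendix D.1 bounds such an error in nuclear norm. It then uses a variant of the classical integral formula for Sylvester equations (Bhatia, 1997, §VII.2).

## Appendix B. Proof of Main Lemma

### B.1 Proof of Lemma 3.1, part 1

Let $\Pi$ be the orthogonal projector onto the range of $M^\top U^\top$. Split the input as

$$x=\bar x+x',\qquad \bar x=\mu(\zeta)+M\Pi\xi,\qquad x'=M(I-\Pi)\xi.$$

The range of $M\Pi$ is $\Sigma\,\mathcal U$, so $\bar x\in\mathcal S$. Also $Ux'=0$. The vector $x'$ is centered Gaussian and independent of $(\bar x,\zeta)$. Its covariance $\Sigma'$ satisfies $\Sigma-\Sigma'=M\Pi M^\top$, and this symmetric matrix has rows in $\mathcal S$.

By Assumption 2.2 and Cauchy–Schwarz, we may differentiate $f$ twice under the expectation. In particular, $H:=\nabla_b^2f=\mathbb E\nabla_z^2G$.

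Stein's lemma (Stein, 1981) states that $\mathbb E[\Psi(x')x'^\top]=\mathbb E[\nabla\Psi(x')]\,\Sigma'$ for a $C^1$ map $\Psi$ whose Jacobian has polynomial growth. Applying it conditionally on $(\bar x,\zeta)$ gives

$$\nabla_Wf=\mathbb E[\nabla_zG\,\bar x^\top]+HW\Sigma'+2\lambda W=T(W)-B, \tag{8}$$

where

$$T(X)=HX\Sigma+2\lambda X,\qquad B=HW(\Sigma-\Sigma')-\mathbb E[\nabla_zG\,\bar x^\top].$$

The rows of $B$ lie in $\mathcal S$.

Let $(h_i,o_i)$ be orthonormal eigenpairs of $H$, and let $s_j\in[0,1]$ be the eigenvalues of $\Sigma$. Since $H$ is a principal block of $\nabla^2f$, we have $h_i\in[-\gamma,L]$. The map $T$ is self-adjoint for the Frobenius inner product, with eigenvalues $h_is_j+2\lambda\ge\Delta$. Therefore

$$W=W^\circ+E,\qquad W^\circ=T^{-1}(B),\qquad E=T^{-1}(\nabla_Wf),\qquad\|E\|_F\le\rho/\Delta.$$

Put $t_i=2\lambda/(2\lambda+h_i)\in[t_-,t_+]$. Then $h_i\Sigma+2\lambda I=(h_i+2\lambda)\Sigma_{t_i}$, so

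$$W^{\circ\top}o_i=\Sigma_{t_i}^{-1}v_i,\qquad v_i=\frac{B^\top o_i}{h_i+2\lambda}\in\mathcal S.$$

Thus $W^\circ$ is a ridge matrix. ∎

### B.2 Proof of Lemma 3.1, part 2

The eigenvalues of $\Sigma_t$ are $e(t,s_j)$, where $e(t,s)=s+t(1-s)$. We first reduce $1/e$ to the Cauchy kernel.

**Lemma B.1.** Let $\chi>1$. There are positive functions $A,A'$ and bijections $a:[t_-,t_+]\to[1,\alpha]$ and $a':[\kappa^{-1},1]\to[1,\alpha]$ such that

$$e(t,s)=A(t)\,A'(s)\,\big(a(t)+a'(s)\big).$$

**Proof.** Write $t=(1-\bar t)t_-+\bar t\,t_+$ and $s=(1-\bar s)+\bar s/\kappa$, with $\bar t,\bar s\in[0,1]$. Let $e_-=e(t_-,\kappa^{-1})>0$. Since $e$ is affine in each variable,

$$e(t,s)=\begin{pmatrix}1-\bar t&\bar t\end{pmatrix}\begin{pmatrix}1&e_-\\1&\chi e_-\end{pmatrix}\begin{pmatrix}1-\bar s\\ \bar s\end{pmatrix}.$$

Two positive $2\times2$ matrices with the same ratio $X_{11}X_{22}/(X_{12}X_{21})$ differ by positive row and column scalings. Hence, for some positive $\delta_i,\delta_i'$,

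$$\begin{pmatrix}1&e_-\\1&\chi e_-\end{pmatrix}=\mathrm{diag}(\delta_1,\delta_2)\begin{pmatrix}1+\alpha&2\\2\alpha&\alpha+1\end{pmatrix}\mathrm{diag}(\delta_1',\delta_2').$$

The claimed identity follows with

$$A=\delta_1(1-\bar t)+\delta_2\bar t,\qquad a=\frac{\delta_1(1-\bar t)+\alpha\delta_2\bar t}{A},$$

$$A'=\delta_1'(1-\bar s)+\delta_2'\bar s,\qquad a'=\frac{\alpha\delta_1'(1-\bar s)+\delta_2'\bar s}{A'}.$$

Both $a$ and $a'$ are continuous and strictly monotone, with endpoint values $1$ and $\alpha$. ∎

**Lemma B.2.** There are nodes $\tau_1,\dots,\tau_m\in[t_-,t_+]$, depending only on $(\kappa,t_-,t_+,m)$, with the following property. Put $\mathcal V_m=\sum_l\Sigma_{\tau_l}^{-1}\mathcal S$. For each ridge matrix $W^\circ$ over $[t_-,t_+]$, there is a linear map $\mathcal R$ on $\mathbb R^{k\times d}$ such that:

- the rows of $W^\circ-\mathcal R(W^\circ)$ lie in $\mathcal V_m$;
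- $\|\mathcal R(X)\|\le Z\|X\|$ for all $X$, in the operator, Frobenius and nuclear norms.

**Proof.** If $\chi=1$, then $\kappa=1$ or $t_-=t_+$. In either case $\Sigma_t$ is constant on $[t_-,t_+]$, and we take $\tau_l=t_+$ and $\mathcal R=0$.

Let $\chi>1$. For each $a\in[1,\alpha]$ there are real numbers $c_l(a)$ such that, identically in $a'$,

$$\frac{1-\Phi(a)\Phi(a')}{a+a'}=\sum_{l=1}^m\frac{c_l(a)}{p_l+a'}. \tag{9}$$

This is immediate if $a$ is one of the $p_l$. Otherwise $\Phi(a)\Phi(-a)=1$, so the singularity at $a'=-a$ is removable. The left side vanishes at infinity and has only simple poles at the points $-p_l$. Equation (9) is its partial fraction expansion.

Define $\tau_l$ by $a(\tau_l)=p_l$. Put $\phi(t)=\Phi(a(t))$ and $\psi(s)=\Phi(a'(s))$, so that $|\phi|,|\psi|\le\sqrt Z$. Divide (9) by $A(t)A'(s)$ and evaluate at the eigenvalues of $\Sigma$. By Lemma B.1,

$$\big(I-\phi(t)\psi(\Sigma)\big)\Sigma_t^{-1}=\sum_{l=1}^m\frac{c_l(a(t))\,A(\tau_l)}{A(t)}\,\Sigma_{\tau_l}^{-1}. \tag{10}$$

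For $W^\circ=\sum_io_i(\Sigma_{t_i}^{-1}v_i)^\top$, set

$$\mathcal R(X)=\Big(\sum_i\phi(t_i)\,o_io_i^\top\Big)\,X\,\psi(\Sigma).$$

Both outer factors have operator norm at most $\sqrt Z$, which gives the norm bounds. By (10), $(W^\circ-\mathcal R(W^\circ))^\top o_i\in\mathcal V_m$ for every $i$. ∎

To prove (5), write

$$W=\big(W^\circ-\mathcal R(W^\circ)\big)+\mathcal R(W)+\big(E-\mathcal R(E)\big). \tag{11}$$

Multiplying on the right by $I-P_m$ removes the first term. The other two have norms at most $Z\|W\|$ and $(1+Z)\rho/\Delta$. ∎

## Appendix C. Proofs of Section 4

### C.1 Proof of Theorem 4.3

Subtracting $G(0,q,\zeta)$ changes $f$ by a constant, so we may assume $|G|\le\Gamma\cdot(1+\|z\|)^{n_0}$. We use $\bar x$, $x'$ and $\Sigma'$ from Appendix B.1.

An orthogonal change of coordinates in $\mathbb R^k$ preserves the hypotheses, the penalty and the class of ridge matrices. After diagonalizing $W\Sigma'W^\top$, we may therefore split the rows of $W$ into two possibly empty blocks with

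$$W_1\Sigma'W_1^\top\succ0,\qquad W_0\Sigma'=0.$$

**The block $W_0$.** The matrix $W_0\Sigma=W_0(\Sigma-\Sigma')$ has rows in $\mathcal S$. Since $\Sigma$ is invertible, $W_0$ is a ridge matrix with all $t_i=0$.

**The block $W_1$.** Freeze $(W_0,b_0)$. We have $W_0x'=0$ almost surely. For a vector $w$ and a matrix $Q\succ0$, let $\varphi_Q$ be the density of $\mathcal N(0,Q)$ and define the random function

$$F(w,Q)=\int G\big((z,\,W_0\bar x+b_0),\,U\bar x,\,\zeta\big)\,\varphi_Q(z-w)\,dz.$$

For $(W_1,b_1)$ near the local minimum, conditioning on $(\bar x,\zeta)$ gives

$$f=\mathbb E\,F\big(W_1\bar x+b_1,\ W_1\Sigma'W_1^\top\big)+\lambda\|W\|_F^2.$$

Differentiating the density shows that $F$ is smooth and satisfies the heat equation $\nabla_QF=\frac12\nabla_w^2F$. For $Q$ in a compact set of positive definite matrices, each derivative of $F$ is bounded by a constant times $\Gamma(U\bar x,\zeta)(1+\|\bar x\|+\|w\|)^{n_0}$.

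Hence $f$ is $C^2$ in $(W_1,b_1)$ near the minimum. With $H=\nabla_{b_1}^2f=\mathbb E\nabla_w^2F$, the chain rule gives

$$\nabla_{W_1}f=\mathbb E[\nabla_wF\,\bar x^\top]+HW_1\Sigma'+2\lambda W_1.$$

This has the form (8). At a local minimum the gradient vanishes and $H\succeq0$. The rest of Appendix B.1 then shows that $W_1$ is a ridge matrix with $t_i\in(0,1]$.

Joining the orthonormal bases of the two blocks shows that $W$ is a ridge matrix over $[0,1]$. For this interval $\chi=\kappa$, and Lemma B.2 gives the stated bound. ∎

### C.2 An extremal ridge matrix

**Lemma C.1.** Let $\chi>1$ and $m\ge0$. There are $t_i\in[t_-,t_+]$, $s_j\in[\kappa^{-1},1]$ and $c_i,v_j>0$, for $0\le i,j\le m$, such that the matrix $X_{ij}=c_iv_j/e(t_i,s_j)$ has $\sigma_1(X)=1$ and $\sigma_{m+1}(X)=Z:=Z_m(\chi)$.

**Proof.** The case $m=0$ is trivial, because $Z_0=1$. For $m\ge1$, let $C_{ij}=1/(a_i+a_j)$, with the points $a_i$ from Fact 2.4. Choose $t_i$ and $s_j$ with $a(t_i)=a_i$ and $a'(s_j)=a_j$. By Lemma B.1, $DCD$ has the required form for every positive diagonal matrix $D$. It remains to choose $D$.

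Put $J=\mathrm{diag}((-1)^i)$ and

$$g_j=\frac{\prod_l(p_l+a_j)}{\prod_{i\ne j}|a_j-a_i|}>0.$$

For each $l$, the sum $\sum_j(-1)^jg_j/(p_l+a_j)$ is, up to sign, the $m$-th divided difference of a polynomial of degree $m-1$. It therefore vanishes.

Since $\Phi(a_i)\Phi(a_j)=(-1)^{i+j}Z$, identity (9) gives

$$(C-ZJCJ)_{ij}=\sum_l\frac{c_l(a_i)}{p_l+a_j}.$$

Thus $(C-ZJCJ)Jg=0$, that is, $CJg=ZJCg$.

Let $D=\mathrm{diag}\big(\sqrt{g_i/(Cg)_i}\big)$, $X=DCD$ and $\hat g=D^{-1}g$. Then

$$X\hat g=\hat g,\qquad XJ\hat g=ZJ\hat g.$$

The matrix $X$ is symmetric with positive entries, and $\hat g$ is positive. The Perron–Frobenius theorem gives $\|X\|_2=1$.

By Cauchy's determinant formula, every minor of $C$ is positive. The cofactor formula then shows that the symmetric matrix $JX^{-1}J$ has positive entries. It has the positive eigenvector $\hat g$ with eigenvalue $1/Z$. Hence $\|X^{-1}\|_2=1/Z$. ∎

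### C.3 Proof of Theorem 4.4

Given the data of Lemma C.1, put $\Sigma=\mathrm{diag}(s_j)$, $v=(v_j)$ and $u=\Sigma^{-1}v$. Row $i$ of $X$ is then $c_i\Sigma_{t_i}^{-1}v$.

**Part 1.** First let $r=1$ and $U=u^\top$. Put $h_i=2\lambda(1/t_i-1)\in[-\gamma,L]$ and

$$G(z,q)=\sum_i\Big(\tfrac12h_iz_i^2-(h_i+2\lambda)c_i\,z_iq\Big).$$

Writing $w_i$ for the rows of $W$,

$$f=\sum_i\Big[\tfrac12h_ib_i^2+(h_i+2\lambda)\big(\tfrac12w_i^\top\Sigma_{t_i}w_i-c_iv^\top w_i\big)\Big].$$

The point $(X,0)$ is stationary. The Hessian is block diagonal, with positive definite weight blocks and bias block $\mathrm{diag}(h_i)$. This proves the claim for $r=1$. The sum of $r$ independent copies of the instance repeats each singular value $r$ times.

**Part 2.** Apply Lemma C.1 with $[t_-,t_+]=[0,1]$, so that $\chi=\kappa$. Move the $t_i$ slightly into $(0,1)$, keeping $\sigma_{m+1}(X)/\sigma_1(X)>Z_m(\kappa)-\delta$.

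*One neuron.* For an output weight $\omega>0$, consider

$$F_\omega(w,b)=-\omega\,\mathbb E[(u^\top x)\sin(w^\top x+b)]+\tfrac12\|w\|^2.$$

On the set $v^\top w>0$, Stein's lemma gives

$$F_\omega=-\omega e^{\Lambda(w)}\cos b+\tfrac12\|w\|^2,\qquad\Lambda(w)=\log(v^\top w)-\tfrac12w^\top\Sigma w.$$

Fix $i$ and set

$$\vartheta=\frac{t_i}{1-t_i},\qquad p^2=v^\top(\Sigma+\vartheta I)^{-1}v,\qquad w_i^*=\frac{(\Sigma+\vartheta I)^{-1}v}{p},\qquad\omega_i=\frac{e^{-\Lambda(w_i^*)}}{\vartheta},$$

with $p>0$. Then $v^\top w_i^*=p$ and $\nabla\Lambda(w_i^*)=\vartheta w_i^*$, so $(w_i^*,0)$ is stationary for $F_{\omega_i}$.

At this point the mixed derivatives in $w$ and $b$ vanish, $\partial_b^2F_{\omega_i}=1/\vartheta$, and

$$\vartheta\,\nabla_w^2F_{\omega_i}=\frac{vv^\top}{p^2}+\Sigma+\vartheta\big(I-\vartheta\,w_i^*w_i^{*\top}\big).$$

Since $w_i^{*\top}(\Sigma+\vartheta I)w_i^*=1$, we have $\vartheta\|w_i^*\|^2\le1$. The Hessian is therefore positive definite.

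*Repeating neurons.* Row $i$ of $X$ equals $c_i'w_i^*$ for some $c_i'>0$. Let $W^*$ contain $\lceil nc_i'^2\rceil$ copies of each $w_i^*$, each with output weight $\omega_i$. Then $W^{*\top}W^*/n\to X^\top X$ as $n\to\infty$. Fix $n$ so large that $\sigma_{m+1}(W^*)/\sigma_1(W^*)>Z_m(\kappa)-\delta$.

*Squared loss.* Index these neurons by $j$, and let $S(x)=\sum_j\omega_j\sin(w_j^\top x+b_j)$. For the network $2\lambda S$,

$$\tfrac12\mathbb E(y-2\lambda S)^2+\lambda\|W\|_F^2=\tfrac12\mathbb Ey^2+2\lambda\Big[\sum_jF_{\omega_j}(w_j,b_j)+\lambda\,\mathbb ES^2\Big].$$

The bracket is smooth in $(W,b,\lambda)$. At $\lambda=0$ it has the stationary point $(W^*,0)$, with positive definite Hessian. By the implicit function theorem, for all small $\lambda$ it has a strict local minimum that tends to $(W^*,0)$ as $\lambda\to0$. Continuity of singular values finishes the proof. ∎

## Appendix D. Supporting material of Section 5

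### D.1 Proof of Theorem 5.2

Since the Hessian of $G$ is bounded and $x$ has finite second moments, we may differentiate $f$ twice under the expectation. Define $H$ and $T$ as in Appendix B.1.

**Step 1: the error in Stein's identity.** Let $\psi:\mathbb R\to\mathbb R^k$ have a $\Lambda$-Lipschitz derivative. Taylor expansion at zero gives

$$\|\mathbb E[\xi_j\psi(\xi_j)]-\psi'(0)\|\le\tfrac12\Lambda\beta,\qquad\|\mathbb E\psi'(\xi_j)-\psi'(0)\|\le\Lambda.$$

As $\beta\ge1$, it follows that $\|\mathbb E[\xi_j\psi(\xi_j)-\psi'(\xi_j)]\|\le\frac32\beta\Lambda$.

View $\Psi=\nabla_zG(Wx+b,Ux,\zeta)$ as a function of $\xi$, and let $M_j$ be column $j$ of $M$. Then $\partial_j\Psi$ is Lipschitz in $\xi_j$ with constant $K_0(\|WM_j\|^2+\|UM_j\|^2)$. Put $\eta_j=\mathbb E[\xi_j\Psi-\partial_j\Psi]$. Conditioning on $\zeta$ and the other coordinates, and using $\|M\|_2\le1$, we obtain

$$\sum_j\|\eta_j\|\le\tfrac32\beta K_0\big(\|W\|_F^2+\|U\|_F^2\big)=\nu\Delta. \tag{12}$$

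By the chain rule, $\sum_j\mathbb E[\partial_j\Psi]M_j^\top=HW\Sigma+\mathbb E[\nabla_q\nabla_zG]\,U\Sigma$. Hence

$$\nabla_Wf=T(W)-B+\sum_j\eta_jM_j^\top,\qquad B=-\mathbb E[\Psi\mu^\top]-\mathbb E[\nabla_q\nabla_zG]\,U\Sigma.$$

The rows of $B$ lie in $\mathcal S$. As in Appendix B.1, $W^\circ=T^{-1}(B)$ is a ridge matrix and $E=T^{-1}(\nabla_Wf)$ has $\|E\|_F\le\rho/\Delta$. The remaining term is $N=-\sum_jT^{-1}(\eta_jM_j^\top)$.

**Step 2: the nuclear norm.** By (12), it suffices to prove that $\|T^{-1}(\eta M_j^\top)\|_*\le\|\eta\|/\Delta$ for every $\eta\in\mathbb R^k$.

The polar decomposition of $M$ gives $M_j=\Sigma^{1/2}\omega$ with $\|\omega\|\le1$. In the eigenbases of $H$ and $\Sigma$, the entry $(i,l)$ of $T^{-1}(\eta M_j^\top)$ is $\eta^{(i)}\omega^{(l)}\sqrt{s_l}/(h_is_l+2\lambda)$. Columns with $s_l=0$ vanish, and we discard them. Put

$$A_i=h_i+\gamma+\tfrac\Delta2\ge\tfrac\Delta2,\qquad A_l'=2\lambda-\big(\gamma+\tfrac\Delta2\big)s_l\ge\tfrac\Delta2.$$

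Then $h_is_l+2\lambda=A_is_l+A_l'$, so the entry equals

$$\int_0^\infty\Big(\eta^{(i)}e^{-A_i\tau}\Big)\Big(\omega^{(l)}s_l^{-1/2}e^{-A_l'\tau/s_l}\Big)\,d\tau.$$

This writes the matrix as an integral of rank-one matrices. By Cauchy–Schwarz, its nuclear norm is at most

$$\Big(\sum_i\frac{(\eta^{(i)})^2}{2A_i}\Big)^{1/2}\Big(\sum_l\frac{(\omega^{(l)})^2}{2A_l'}\Big)^{1/2}\le\frac{\|\eta\|}{\Delta}.$$

Thus $\|N\|_*\le\nu$.

**Step 3: truncation.** With $\mathcal R$ from Lemma B.2, decomposition (11) gains one term, $Y=N-\mathcal R(N)$, and $\|Y\|_*\le(1+Z)\nu$. Its best rank-$n$ approximation $Y_n$ satisfies

$$\|Y-Y_n\|_F^2\le\sigma_n(Y)\big(\|Y\|_*-n\sigma_n(Y)\big)\le\frac{\|Y\|_*^2}{4n}.$$

The matrix $W'=W^\circ-\mathcal R(W^\circ)+Y_n$ has rank at most $rm+n$ and satisfies (7). ∎

### D.2 Proof of Proposition 5.3

**Part 1.** Let $k=d=2n$, $w=3\pi/4$, $A=3\pi\lambda/\sqrt2$ and $G(z)=A\sum_i\cos z_i$. Then $K_0=A$, $\beta=1$, and

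$$f(W,b)=A\sum_i\cos b_i\prod_j\cos W_{ij}+\lambda\|W\|_F^2.$$

Since $A\sin w=2\lambda w$, the point $(wI,0)$ is stationary. Its Hessian is diagonal, with entries at least $-A\cos w>0$, so it is a strict local minimum.

The distance from $wI$ to the matrices of rank $n$ is $w\sqrt n$. Here $r=0$ and $Z=\rho=\gamma=0$, so the right side of (7) is

$$\frac{3A\cdot2nw^2}{8\lambda\sqrt n}=\frac{27\pi^2}{16\sqrt2}\,w\sqrt n<12\,w\sqrt n.$$

**Part 2.** Let $\omega$ be uniform on the unit sphere. Let $x=0$ or $x=\sqrt{2d}\,\omega$, each with probability $1/2$. Then $x$ has covariance $I_d$.

Fix a smooth, compactly supported $\phi$ with $\phi(t)=t$ near $0$ and $\phi(t)=(t-1)^2-t$ near $1$. Put $k=d$ and $G(z)=\lambda\phi(\|z\|^2)$. Its derivatives up to order three have operator norms $O(\lambda)$, uniformly in $d$.

Write $z=\sqrt{2d}\,W\omega+b$, so that $\mathbb E\|z\|^2=2\|W\|_F^2+\|b\|^2$. Near $(I_d/\sqrt{2d},0)$, the value $\|z\|^2$ is uniformly close to $1$. There,

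$$f=\frac\lambda2\|b\|^2+\frac\lambda2\,\mathbb E\big[(\|z\|^2-1)^2-\|z\|^2\big]+\lambda\|W\|_F^2=\frac\lambda2\,\mathbb E(\|z\|^2-1)^2.$$

This is nonnegative and vanishes at $(I_d/\sqrt{2d},0)$, which is therefore a local minimum. For $d=2n$, its distance from the matrices of rank $n$ is $1/2$, while the right side of (7) with any fixed $\beta$ is $O(n^{-1/2})$. The third absolute moments of the coordinates of $x$ are bounded uniformly in $d$, so only the independence hypothesis fails. ∎
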